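# A short convergence proof for the hybrid method with finitely many nonspreading mappings and inverse-strongly monotone variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of Kangtunyakarn's theorem on the hybrid method for finitely many nonspreading mappings and finitely many inverse-strongly monotone variational inequalities in a Hilbert space. If a common solution exists and the step size and weights satisfy the usual bounds, the iterates converge strongly to the common solution nearest the starting point. A single affine function controls all the points computed in one iteration, including every layer of the $S$-mapping. The only result quoted is the projection theorem.

**Keywords:** nonspreading mapping; $S$-mapping; shrinking projection method; variational inequality

## 1 Introduction

Throughout, $H$ is a real Hilbert space, $C\subset H$ is nonempty, closed and convex, and $P_K$ is the metric projection onto $K$. We write $F(T)$ for the fixed point set of $T:C\to C$. Such a mapping is *nonexpansive* when it is $1$-Lipschitz. It is *nonspreading*, in the sense of Kohsaka and Takahashi [1], when
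$$2\|Tx-Ty\|^2\le\|Tx-y\|^2+\|x-Ty\|^2,\quad\forall x,y\in C.\tag{1.1}$$

The *variational inequality problem* for $A:C\to H$ has the solution set
$$VI(C,A)=\{u\in C:\langle Au,v-u\rangle\ge0\ \ \forall v\in C\}.$$
For $\kappa>0$, we call $A$ *$\kappa$-inverse-strongly monotone* when $\langle x-y,Ax-Ay\rangle\ge\kappa\|Ax-Ay\|^2$ for all $x,y\in C$. The arrow $\to$ always denotes convergence in norm.

The hybrid method considered here, also called the shrinking projection method, goes back to a 2008 result of Takahashi, Takeuchi and Kubota.

**Theorem 1.1** ([2]) *Suppose that $T:C\to C$ is nonexpansive, $F(T)\ne\emptyset$, $x_0\in H$ and $0\le\alpha_n\le a<1$. Starting from $C_1=C$ and $x_1=P_Cx_0$, put*
$$y_n=\alpha_nx_n+(1-\alpha_n)Tx_n,\quad C_{n+1}=\{w\in C_n:\|y_n-w\|\le\|x_n-w\|\},\quad x_{n+1}=P_{C_{n+1}}x_0.$$
*Then $x_n\to P_{F(T)}x_0$.*

In 2012, Kangtunyakarn obtained the following theorem. The $S$-mapping in it is recalled in Definition 2.1.

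**Theorem 1.2** ([3, Theorem 3.1]) *For $i=1,\dots,N$, suppose that $T_i:C\to C$ is nonspreading, $A_i:C\to H$ is $\kappa_i$-inverse-strongly monotone, and $G_i=P_C(I-\lambda A_i)$ with $0<\lambda<2\kappa_i$. Assume that $\mathfrak F=\bigcap_iF(T_i)\cap\bigcap_iVI(C,A_i)\neq\emptyset$. Form the $S$-mapping $S$ of $T_1,\dots,T_N$ with weights satisfying $\alpha_1^j,\alpha_2^j>0$ for all $j$ and $\alpha_3^j>0$ for $j<N$. Starting from $x_1\in C_1=C$, put*
$$\begin{cases}y_n=\alpha_nx_n+\beta_nSx_n+\gamma_n\sum_i\delta_n^iG_ix_n,\\ C_{n+1}=\{w\in C_n:\|y_n-w\|\le\|x_n-w\|\},\\ x_{n+1}=P_{C_{n+1}}x_1,\end{cases}\tag{1.2}$$
*where $\alpha_n,\beta_n,\gamma_n\in[a,b]\subset(0,1)$ have sum $1$, the weights $\delta_n^1,\dots,\delta_n^N\ge0$ have sum $1$, and $\delta_n^i\to\delta^i\in(0,1)$. Then $x_n\to P_{\mathfrak F}x_1$.*

The proof in [3] expands squared norms through the $N$ layers of $S$ three times: to identify $F(S)$, to estimate the residuals, and to apply Opial's property. It treats the variational inequalities by separate estimates, together with results of Bruck and Browder.

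Other work supplies tools for shortening this. Kimura and Takahashi [4] obtained strong convergence of shrinking projections from Mosco convergence of the sets $C_n$. Bauschke, Chen and Wang [5] used a Cauchy sequence argument and showed that closedness under strong limits can replace demiclosedness. These results leave the task of showing that the limit is fixed by each individual mapping. Chancelier [6, Lemmas 12–14] handles the corresponding task for nested nonexpansive mappings by backward induction, with a norm estimate at each layer. Cegielski, Reich and Zalas [7] develop general rules for convex combinations and products of strongly quasi-nonexpansive operators.

In this paper we replace these estimates and rules by two linear identities. Every point computed from $x_n$ lies in one ball whose boundary passes through $x_n$. An affine function vanishing at $x_n$ dominates the squared distance to $x_n$ on that ball. Applying it to the definitions of $y_n$ and $S$ gives identities with nonnegative terms, which show that all the computed points have the same limit. The nonspreading mappings and the variational inequalities are thus treated together. We need neither weak convergence, nor the set $F(S)$, nor any comparison of the values of $S$ at two points.

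The Cauchy argument below is that of [5]. Inequality (3.3) is the standard inner product form of quasi-nonexpansiveness; see [8, Proposition 2.3]. Its use for a single convex combination is also known; see [9] and compare [7, Fact 2.7]. Our contribution is to apply it with the same base point $x_n$ to all the nested layers at once.

## 2 Preliminaries

We use the projection theorem in its textbook form (see, *e.g.*, [10]). If $K\subset H$ is nonempty, closed and convex, then $P_Kx$ is the unique $y\in K$ such that
$$\langle x-y,y-w\rangle\ge0,\quad\forall w\in K.\tag{2.1}$$
Consequently $P_K$ is nonexpansive, and expanding $\|w-x\|^2$ about $P_Kx$ gives
$$\|w-P_Kx\|^2\le\|w-x\|^2-\|P_Kx-x\|^2,\quad\forall w\in K.\tag{2.2}$$

The next two lemmas are well known. We prove them to keep the argument self-contained.

**Lemma 2.1** *A mapping $T:C\to C$ that is nonexpansive or nonspreading has the following properties:*

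(a) *$\|Tu-z\|\le\|u-z\|$ for all $u\in C$ and $z\in F(T)$;*

(b) *if $u_n\in C$, $u_n\to p$ and $Tu_n\to p$, then $Tp=p$.*

*Proof* Both are immediate for a nonexpansive mapping. For a nonspreading one, (a) is (1.1) with $(x,y)=(u,z)$. Taking $(x,y)=(u_n,p)$ in (1.1) and letting $n\to\infty$ gives $2\|p-Tp\|^2\le\|p-Tp\|^2$, which proves (b). □

**Lemma 2.2** *If $A:C\to H$ is $\kappa$-inverse-strongly monotone and $0<\lambda\le2\kappa$, then $G=P_C(I-\lambda A)$ is nonexpansive and $F(G)=VI(C,A)$.*

*Proof* For $x,y\in C$,
$$\|Gx-Gy\|^2\le\|x-y-\lambda(Ax-Ay)\|^2\le\|x-y\|^2-\lambda(2\kappa-\lambda)\|Ax-Ay\|^2\le\|x-y\|^2.$$
By (2.1), a point $u\in C$ satisfies $Gu=u$ exactly when $\lambda\langle Au,w-u\rangle\ge0$ for all $w\in C$. □

The following construction is due to Kangtunyakarn and Suantai [11].

**Definition 2.1** Take $T_1,\dots,T_N:C\to C$ and, for each $j$, nonnegative weights $\alpha_1^j,\alpha_2^j,\alpha_3^j$ with sum $1$. Set $U_0=I$ and
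$$U_j=\alpha_1^jT_jU_{j-1}+\alpha_2^jU_{j-1}+\alpha_3^jI,\quad j=1,\dots,N.\tag{2.3}$$
The associated *$S$-mapping* is $S=U_N$.

## 3 Main result

We state the theorem under the hypotheses that the proof uses. Theorem 1.2 is the case $M=N$, since there $\beta_n\ge a$ and $\liminf_n\gamma_n\delta_n^i\ge a\delta^i>0$.

**Theorem 3.1** *Suppose that $T_1,\dots,T_N:C\to C$ are nonspreading. For $i=1,\dots,M$, suppose that $A_i:C\to H$ is $\kappa_i$-inverse-strongly monotone and $G_i=P_C(I-\lambda A_i)$ with $0<\lambda\le2\kappa_i$. Assume that*
$$\mathfrak F=\bigcap_{j=1}^NF(T_j)\cap\bigcap_{i=1}^MVI(C,A_i)\ne\emptyset.$$
*Let $S$ be as in Definition 2.1, and let each of $(\alpha_n,\beta_n,\gamma_n)$ and $(\delta_n^1,\dots,\delta_n^M)$ consist of nonnegative numbers with sum $1$. Assume further that*

(i) *$\liminf_n\beta_n>0$, and $\liminf_n\gamma_n\delta_n^i>0$ for every $i$;*

(ii) *$\alpha_1^j>0$ for every $j$, and $\alpha_2^j>0$ for $j\ge2$.*

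*Then, for every $x_1\in C_1=C$, the sequence (1.2) is well defined and converges strongly to $P_{\mathfrak F}x_1$, the unique point of $\mathfrak F$ nearest to $x_1$.*

*Proof* First, we check that the sequence is well defined. Suppose that $x_n\in C$ has been constructed, and let $z\in\mathfrak F$. The convex set
$$B_n(z)=\{u\in C:\|u-z\|\le\|x_n-z\|\}$$
contains $x_n$. By Lemmas 2.1(a) and 2.2, every $T_j$ and every $G_i$ maps it into itself. One iteration only applies these mappings and forms convex combinations, so
$$G_ix_n,\ \ U_jx_n,\ \ T_jU_{j-1}x_n,\ \ y_n\ \in B_n(z)\quad\text{for all }i,j.\tag{3.1}$$
In particular, $z$ satisfies the inequality defining $C_{n+1}$. After squaring, that inequality is affine in $w$. By induction, every $C_n$ is closed, convex and contains $\mathfrak F$, and $x_n=P_{C_n}x_1$ exists.

Next, we show that $\{x_n\}$ and $\{y_n\}$ have a common limit. By (2.2),
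$$\|w-x_n\|^2\le\|w-x_1\|^2-\|x_n-x_1\|^2,\quad\forall w\in C_n.\tag{3.2}$$
Taking $w\in\mathfrak F$ shows that $\|x_n-x_1\|$ is bounded. Taking $w=x_m$ with $m\ge n$ shows that it is nondecreasing, hence convergent, and then that $\{x_n\}$ is Cauchy. Thus $x_n\to p$ for some $p\in C$. Since $x_{n+1}\in C_{n+1}$, we have $\|y_n-x_{n+1}\|\le\|x_n-x_{n+1}\|$, so $y_n\to p$ as well.

We now prove that $p\in\mathfrak F$. Fix $z\in\mathfrak F$ and consider the affine function
$$h_n(u)=2\langle x_n-u,x_n-z\rangle.$$
Since $\|u-z\|^2=\|u-x_n\|^2-h_n(u)+\|x_n-z\|^2$, we have
$$\|u-x_n\|^2\le h_n(u),\quad\forall u\in B_n(z).\tag{3.3}$$
As $h_n(x_n)=0$, applying $h_n$ to (1.2) and (2.3) gives
$$h_n(y_n)=\beta_nh_n(U_Nx_n)+\sum_{i=1}^M\gamma_n\delta_n^ih_n(G_ix_n),\tag{3.4}$$
$$h_n(U_jx_n)=\alpha_1^jh_n(T_jU_{j-1}x_n)+\alpha_2^jh_n(U_{j-1}x_n).\tag{3.5}$$
Every term here is nonnegative, by (3.1) and (3.3). Moreover, $h_n(y_n)\to0$ because $x_n,y_n\to p$. So (3.4) and (i) give $h_n(G_ix_n)\to0$ and $h_n(U_Nx_n)\to0$. Reading (3.5) for $j=N,\dots,1$ in turn and using (ii), we get $h_n(T_jU_{j-1}x_n)\to0$ and $h_n(U_{j-1}x_n)\to0$. (For $j=1$ the latter is trivial, since $U_0x_n=x_n$.) By (3.3),
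$$G_ix_n\to p,\qquad U_{j-1}x_n\to p,\qquad T_jU_{j-1}x_n\to p\quad\text{for all }i,j.$$
Apply Lemma 2.1(b) to $G_i$ with $u_n=x_n$, and to $T_j$ with $u_n=U_{j-1}x_n$. This gives $G_ip=p$ and $T_jp=p$, so $p\in\mathfrak F$ by Lemma 2.2.

Finally, letting $n\to\infty$ in (3.2) yields $\|p-x_1\|^2+\|w-p\|^2\le\|w-x_1\|^2$ for every $w\in\mathfrak F$. Hence $p$ is the unique point of $\mathfrak F$ nearest to $x_1$. □

The two corollaries of [3] are contained in the following special cases.

**Corollary 3.2** *Take $A_i$, $G_i$, $\alpha_n$, $\beta_n$, $\gamma_n$ and $\delta_n^i$ as in Theorem 3.1, subject to* (i). *Suppose that $T:C\to C$ is nonspreading and $\mathfrak F=F(T)\cap\bigcap_{i=1}^MVI(C,A_i)\ne\emptyset$. Then the sequence (1.2), with $T$ in place of $S$, converges strongly to $P_{\mathfrak F}x_1$.*

*Proof* Choose $N=1$ and $(\alpha_1^1,\alpha_2^1,\alpha_3^1)=(1,0,0)$. □

**Corollary 3.3** *Take $T_1,\dots,T_N$ and $S$ as in Theorem 3.1, subject to* (ii). *Suppose that $A:C\to H$ is $\kappa$-inverse-strongly monotone, $0<\lambda\le2\kappa$, and $\mathfrak F=\bigcap_{j=1}^NF(T_j)\cap VI(C,A)\ne\emptyset$. Let $\alpha_n,\beta_n,\gamma_n\ge0$ have sum $1$, with $\liminf_n\beta_n>0$ and $\liminf_n\gamma_n>0$. Then the sequence (1.2), with*
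$$y_n=\alpha_nx_n+\beta_nSx_n+\gamma_nP_C(I-\lambda A)x_n,$$
*converges strongly to $P_{\mathfrak F}x_1$.*

*Proof* Choose $M=1$ and $\delta_n^1=1$. □

**Remark 3.4** The condition $\delta_n^i\ge0$ is not written in the statement in [3], but it is used there in inequality (3.3), and it cannot be omitted. Take $C=H=\mathbb R$, $T_1=T_2=A_1=I$, $A_2=0$ and $\lambda=1$, so that $\mathfrak F=\{0\}$. If $x_1=1$ and $(\delta_1^1,\delta_1^2)=(-1,2)$, then $y_1=1+\gamma_1$ with $\gamma_1>0$. Hence $C_2=[1+\gamma_1/2,\infty)$, and the iterates cannot converge to $0$.

## References

1. Kohsaka, F, Takahashi, W: Fixed point theorems for a class of nonlinear mappings related to maximal monotone operators in Banach spaces. Arch. Math. **91**, 166-177 (2008)
2. Takahashi, W, Takeuchi, Y, Kubota, R: Strong convergence theorems by hybrid methods for families of nonexpansive mappings in Hilbert spaces. J. Math. Anal. Appl. **341**, 276-286 (2008)
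3. Kangtunyakarn, A: Strong convergence of the hybrid method for a finite family of nonspreading mappings and variational inequality problems. Fixed Point Theory Appl. **2012**, 188 (2012)
4. Kimura, Y, Takahashi, W: On a hybrid method for a family of relatively nonexpansive mappings in a Banach space. J. Math. Anal. Appl. **357**, 356-363 (2009)
5. Bauschke, HH, Chen, J, Wang, X: A projection method for approximating fixed points of quasi nonexpansive mappings without the usual demiclosedness condition. arXiv:1211.1639 (2012)
6. Chancelier, J-P: A note on strong convergence to common fixed points of nonexpansive mappings in Hilbert spaces. arXiv:0909.3393 (2009)
7. Cegielski, A, Reich, S, Zalas, R: Regular sequences of quasi-nonexpansive operators and their applications. arXiv:1710.00534 (2017)
8. Bauschke, HH, Combettes, PL: A weak-to-strong convergence principle for Fejér-monotone methods in Hilbert spaces. Math. Oper. Res. **26**, 248-264 (2001)
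9. Takahashi, W, Wen, C-F, Yao, J-C: The shrinking projection method for a finite family of demimetric mappings with variational inequality problems in a Hilbert space. Fixed Point Theory **19** (2018)
10. Bauschke, HH, Combettes, PL: Convex Analysis and Monotone Operator Theory in Hilbert Spaces. Springer, New York (2011)
11. Kangtunyakarn, A, Suantai, S: Hybrid iterative scheme for generalized equilibrium problems and fixed point problems of finite family of nonexpansive mappings. Nonlinear Anal. Hybrid Syst. **3**, 296-309 (2009)
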